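\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\Ei}{E^{\mathrm{init}}}
\newcommand{\Er}{E^{\mathrm{rule}}}
\newcommand{\y}{\mathbf{y}}
\allowdisplaybreaks

\title{On the Exact Worst-Case Price of Cost Recovery in Energy Markets with Non-Merchant Storage and Bounded Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market operator who dispatches storage on the basis of imperfect forecasts can make the storage lose money. This work determines how much social welfare must be given up, in the worst case, to limit that loss in every scenario. We consider sequential markets with linear bids between zero and a price cap, a transport network, and storage with conversion losses and power limits but no self-discharge. Each storage receives a one-time reserve fund $K>0$, measured in full charges at the cap. We give an end-of-horizon rule with uniform nodal prices under which the fund is never overdrawn and all other participants recover their costs. For every sequence of bids and of target storage levels, total welfare is at most $R(K)$ full charges per storage below that of meeting the targets. The function $R$ is explicit and independent of the number of market clearings. It behaves like $\ln(1/K)$ for small $K$ and like $\ee^{1-2K}/6$ for large $K$. On a known finite scenario tree, suitable targets give the same bound for the expected loss against the optimal stochastic dispatch and for the expected gain of a storage from deviating. Finally, we prove that $R(K)$ is optimal for every $K$, even if arbitrary payments are allowed, and that no finite bound holds for $K=0$.
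\end{abstract}

\section{Introduction}\label{sec:intro}

Storage carries energy from one day to the next, while energy markets are cleared one day, or one hour, at a time. One way to integrate storage is to treat it as a \textit{non-merchant} asset, which submits no price bids and is dispatched by the market operator like a transmission line \cite{Taylor,Jiang}. The operator then decides how much energy is left for later clearings, and the storage bears the financial consequences.

Fr\"olke, Prat, Pinson, Lusby and Kazempour \cite{Frolke} identified the resulting conflict. If the final storage level is left free, or set equal to the initial level, the storage recovers its costs but welfare is lost. If the level is chosen with the future in mind, later prices may fail to pay for the stored energy. They resolved the conflict under perfect foresight and left the imperfect-foresight case open.

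Several works address parts of that case. The closest is by Prat, Broge and Lusby \cite{Prat}, who offer stored energy back to the market at its purchase cost. This ensures a non-negative profit over each completed cycle from empty to empty. The effect on welfare is studied on examples. Baldick \cite{Baldick} lets the owner bid for the final level, so that the owner carries the forecast risk. Another line of work takes a rolling-horizon dispatch as given and redesigns the prices \cite{Hua,Guo,Cho}. In that setting a uniform price adder can remove the make-whole payments of generators \cite{Norambuena}, but uniform prices cannot in general remove lost opportunity costs \cite{Guo}, nor per-interval make-whole payments once storage is present \cite{Yu}. Stochastic market clearing recovers costs in expectation \cite{Pritchard}. Kazempour, Pinson and Hobbs \cite{Kazempour} obtain cost recovery in every scenario of a two-stage market, at the expense of efficiency. To our knowledge, none of these works bounds the welfare cost of protecting a storage in every scenario over a long sequence of clearings.

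One might expect this cost to grow with the number of clearings, since each clearing brings a new risk. Our first message is that it does not, provided that bids are bounded and the storage starts with a reserve fund of any positive size. Our second message is that the worst-case cost can be computed exactly. Take as unit of money the cost of filling the storage once at the price cap. For a fund $K$, the cost is the number $R=R(K)$ given by
\begin{equation}\label{eq:frontier}
R=K-\frac12+\ln\frac{2}{3K}\quad\text{if }0<K\le\frac23,
\qquad
R=\frac16\,\ee^{1-2K+2R},\ \ R\le\frac16\quad\text{if }K\ge\frac23 .
\end{equation}
Table~\ref{tab:frontier} lists some values. With a fund of two full charges, the welfare lost to cost recovery over the whole life of the market is less than one percent of one full charge.

\begin{table}[ht]
\centering
\caption{Reserve fund and worst-case total welfare loss, in full charges at the price cap}\label{tab:frontier}
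\begin{tabular}{c|ccccccc}
$K$ & $0$ & $0.01$ & $0.1$ & $2/3$ & $1$ & $2$ & $5$\\ \hline
$R(K)$ & $\infty$ & $3.71$ & $1.50$ & $1/6$ & $0.0706$ & $0.00844$ & $0.0000206$
\end{tabular}
\end{table}

We make three contributions, in a model with linear bids between zero and a cap, a transport network, and any number of storage systems without self-discharge. The first is a market-clearing rule that accepts target levels from any forecasting method. On every realization it keeps the fund solvent and loses at most $R(K)$ per storage relative to the targets (Theorem~\ref{thm:main}). It uses no probability model, and no payment outside the market other than the initial fund. The second concerns incentives. On a known finite scenario tree, the targets can be chosen so that $R(K)$ also bounds the expected gain of a storage from deviating, and the loss per storage against the optimal stochastic dispatch (Theorem~\ref{thm:tree}). The third is a matching lower bound for every $K$, valid for all settlement rules (Theorem~\ref{thm:lower}).

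The proofs draw on known ideas. Following a given strategy while limiting losses has been studied in online learning \cite{EvenDar,Kapralov}, where gains are not tied to a bounded price and the regret grows with the horizon. We view the task as hedging an option on a traded account, called a vacation call by Shreve and Ve\v{c}e\v{r} \cite{Shreve}. We solve it by Burkholder's method of special functions \cite{Burkholder}, in its pathwise form \cite{Beiglbock,Foster}. The lower bound uses the dual description of constrained superhedging \cite{Follmer} and a comparison argument of viscosity type \cite{Crandall}. What we believe to be new is the explicit special function, its use inside a market in which storage moves prices, and the trade-off \eqref{eq:frontier}.

Section~\ref{sec:model} sets up the market, and Section~\ref{sec:simple} shows by example why simple rules fail. Section~\ref{sec:method} presents the rule and its guarantees. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:conclusion} discusses the scope of the results. The lemmas are proved in the appendix.

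\section{Market Model and Definitions}\label{sec:model}

The market is cleared sequentially for \textit{market intervals} $n=1,\dots,N$, each consisting of time periods $t=1,\dots,H$. The bids of an interval are known when it is cleared, and later bids are not. We omit $n$ when a single interval is considered. The unit of price is the price cap, so that \textit{all bid prices lie in $[0,1]$}. Bids are truthful, and all quantity limits are finite and non-negative. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. Appendix~\ref{ap:nom} collects the notation.

\subsection{Storage and Network Model}

The network has finitely many nodes $i$ and arcs $k$. Arc $k$ withdraws $f_{kt}\in[0,\overline F_{kt}]$ at node $o(k)$ and delivers $\eta_kf_{kt}$ at node $j(k)$, where $0<\eta_k\le1$.

Storage $s$ has an ideal reservoir of capacity $\Eb_s>0$ at node $i(s)$. Its level $e_{st}\in[0,1]$ is measured as a fraction of capacity. To represent conversion losses and power limits, we place the reservoir at a private node, joined to the grid by a charging arc and a discharging arc that belong to the storage. As in the usual linear model, simultaneous charging and discharging is not excluded. Reservoirs are the only link between time periods. The model of \cite{Frolke} is the case of one node and one storage.

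\subsection{Market-Clearing Formulation}

Load $l$ consumes $d_{lt}$ at node $i(l)$ with utility $U_{lt}$. Generator $g$ produces $p_{gt}$ at node $i(g)$ with cost $C_{gt}$. A dispatch $\y=(d,p,f,e)$ has social welfare
\[
W(\y)=\sum_{t}\Big(\sum_lU_{lt}d_{lt}-\sum_gC_{gt}p_{gt}\Big).
\]
As in \cite[Section 5]{Frolke} and in hydropower scheduling \cite{Pereira}, the final level of storage $s$ is steered by an \textit{end-of-horizon value} $\xi_s\in[0,1]$. Given initial levels $e_{s0}=\Ei_s\in[0,1]$, the clearing problem $\mathbf M(\Ei,\xi)$ is
\begin{subequations}\label{prob:M}
\begin{align}
\max_{\y}\quad & W(\y)+\sum_s\Eb_s\,\xi_s\,e_{sH}\\
\text{s.t.}\quad & \sum_{i(l)=i}d_{lt}+\sum_{o(k)=i}f_{kt}+\sum_{i(s)=i}\Eb_s(e_{st}-e_{s,t-1})\notag\\
&\qquad=\sum_{i(g)=i}p_{gt}+\sum_{j(k)=i}\eta_kf_{kt},\quad\forall i,t\quad:(\lambda_{it})\label{eq:balance}\\
& 0\le d_{lt}\le\overline D_{lt},\quad0\le p_{gt}\le\overline P_{gt},\quad0\le f_{kt}\le\overline F_{kt},\quad0\le e_{st}\le1 .\label{eq:bounds}
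\end{align}
\end{subequations}
It is feasible, since all participants can stay idle. The value $\xi_s$ enters the clearing only and is not paid to anyone.

\subsection{Dual Problem and Pricing}

All energy at node $i$ is settled at the price $\lambda_{it}$. For a given storage, whose index we omit, write
\[
\rho_t=\lambda_{i(s),t}\ \ (t\le H),\qquad\rho_{H+1}=\xi,\qquad\alpha=\rho_1,\qquad G=\sum_{t=1}^H(\rho_{t+1}-\rho_t)^+\ge(\xi-\alpha)^+ .
\]
Summation by parts shows that the profit of the reservoir per unit of capacity, along any trajectory, is
\begin{equation}\label{eq:profit}
\pi=-\sum_{t=1}^H\rho_t(e_t-e_{t-1})=\alpha e_0-\xi e_H+\sum_{t=1}^He_t(\rho_{t+1}-\rho_t)\le\alpha e_0-\xi e_H+G .
\end{equation}
The profit of the storage is $\Eb\pi$ plus the surplus of its own arcs, because the prices at its private node cancel. The largest surplus that loads, generators and arcs can obtain at prices $\lambda$ is
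\begin{align*}
\Gamma(\lambda)=\sum_t\Big(&\sum_l\overline D_{lt}(U_{lt}-\lambda_{i(l),t})^++\sum_g\overline P_{gt}(\lambda_{i(g),t}-C_{gt})^+\\
&+\sum_k\overline F_{kt}(\eta_k\lambda_{j(k),t}-\lambda_{o(k),t})^+\Big).
\end{align*}
By \eqref{eq:balance}, welfare is the sum of all surpluses. Every feasible dispatch, from any initial levels, therefore satisfies
\begin{equation}\label{eq:welfare}
W(\y)\le\Gamma(\lambda)+\sum_s\Eb_s\pi_s .
\end{equation}
The dual of \eqref{prob:M} is
\begin{equation}\label{prob:dual}
\min_\lambda\quad\Gamma(\lambda)+\sum_s\Eb_s\big(\alpha_s\Ei_s+G_s\big).
\end{equation}
Let $\Omega(\Ei,\xi)$ be the set of optimal primal and dual pairs $(\y,\lambda)$ in which all prices lie in $[0,1]$.

\begin{lemma}\label{lem:dual}
The set $\Omega(\Ei,\xi)$ is non-empty, convex and compact, and the correspondence $\Omega$ has a closed graph. For every pair in $\Omega(\Ei,\xi)$, equality holds in \eqref{eq:profit} and \eqref{eq:welfare}, and each load, generator and arc obtains its largest possible surplus at the prices $\lambda$.
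\end{lemma}
\begin{proof}
See Appendix~\ref{ap:dual}.
\end{proof}

\subsection{Market Properties}

\begin{definition}[Cost recovery with a reserve fund]\label{def:cr}
A sequence of market outcomes has \textit{$K$-cost recovery} if loads, generators and the operator have a non-negative surplus in each interval, and the cumulative profit of each storage $s$ is at least $-K\Eb_s$ at the end of each interval.
\end{definition}

Thus a fund $K\Eb_s$, provided once, is never overdrawn. Only cash is counted, and energy left in the reservoir is given no value. The surplus of the operator is that of the arcs that belong to no storage.

We denote the levels at the end of interval $n$ by $E_n$, and the initial levels by $E_0$. \textit{Targets} are levels $\hat E_n$ with entries in $[0,1]$ and $\hat E_0=E_0$, such that $\hat E_n$ is known when interval $n$ is cleared. They may come from a rolling horizon, from stochastic programming, or from any other source. A sequence of dispatches \textit{meets the targets} if in each interval $n$ it is feasible and moves the levels from $\hat E_{n-1}$ to $\hat E_n$. The constrained market of \cite{Frolke} produces such a sequence whenever the targets are feasible.

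Theorems~\ref{thm:tree} and~\ref{thm:lower} use a probability model. A \textit{scenario tree} is a finite rooted tree with $N$ stages and positive transition probabilities, in which each vertex at stage $n$ carries the data of interval $n$. A decision is \textit{non-anticipative} if it depends only on the current vertex. We write $W^*$ for the largest expected total welfare of a non-anticipative dispatch. Given prices at all vertices, the \textit{expected lost opportunity cost} of a storage is the largest expected profit of a non-anticipative schedule at these prices, minus the expected profit of its actual schedule.

Finally, let
\begin{equation}\label{eq:B}
B(x)=\begin{cases}\frac23\ee^{x-1/2},&x\le\frac12,\\[2pt]x+\frac16\ee^{1-2x},&x\ge\frac12.\end{cases}
\end{equation}
This is an increasing bijection from $\mathbb R$ to $(0,\infty)$. We define $R(K)=K-B^{-1}(K)$ for $K>0$, which is \eqref{eq:frontier}, and $R(0)=\infty$.

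\section{Illustrative Example I: Failure of Simple Rules}\label{sec:simple}

Consider one node, intervals of one period, and an initially empty lossless storage of capacity $1$. In each interval one generator and one load, both of size $2$, bid the same price. This is then the market price, and welfare equals the profit of the storage. Intervals come in rounds of two. The prices are $(\frac12,0)$ in a \textit{bad} round and $(\frac12,1)$ in a \textit{good} round. The forecast always predicts a good round, so the targets are to fill the storage and then to empty it. Suppose that $J$ bad rounds are followed by $J'$ good rounds.

If the targets are imposed, the storage has lost $J/2$ after the bad rounds, so no fixed fund suffices. If no energy is ever carried over, the storage loses nothing, but welfare is $(J'-J)/2$ below that of the targets. A natural compromise is to follow the targets as far as the fund can pay for them. For $J\ge2K$ the fund is then exhausted in the bad rounds, and the storage never charges again. Welfare is $(J'-J)/2+K$ below that of the targets.

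Each rule thus leaves either the loss of the storage or the loss of welfare unbounded. A successful rule has to reduce its exposure before the fund is gone, and return to the targets quickly when they become profitable.

\section{Restoring Cost Recovery without Foresight}\label{sec:method}

\subsection{Definition of the Capital Requirement}

We compare the account of the storage with a fictitious \textit{shadow account}, which follows the targets and starts $R(K)$ lower. The aim is to keep the real account above both zero and the shadow account. Suppose that the current price is $\rho$, and that the shadow account, including its energy, is worth $x$. The following function gives the wealth that the storage then needs.

\begin{definition}[Capital requirement]
For $x\in\mathbb R$ and $\rho\in[0,1]$, put $w=x-\rho+\frac12$, $\sigma=(1+3x)^{1/3}$ and $\tau=(1-6w)^{1/3}$. Let
\begin{equation}\label{eq:Phi}
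\Phi(x,\rho)=\left\{\begin{array}{lll}
\frac23\rho\,\ee^{w} & \text{if }w\le0 & \text{(I)}\\[3pt]
x+\frac16(3-2\rho)\ee^{-2w} & \text{if }w\ge0,\ \rho\ge\frac12 & \text{(II)}\\[3pt]
x+\frac16(1+2\rho)\ee^{-2x} & \text{if }x\ge0,\ \rho\le\frac12 & \text{(III)}\\[3pt]
\frac16\sigma^4+\rho\big(1-\frac23\sigma\big) & \text{if }x\le0,\ 2\rho\le1+3x & \text{(IV)}\\[3pt]
\rho\big(1-\frac13\tau\big) & \text{if }w\ge0,\ 2\rho\ge1+3x & \text{(V)}.
\end{array}\right.
\end{equation}
For $a\in[0,1]$, let $h_a=a\,\partial_x\Phi+\partial_\rho\Phi$, so that $h_a=(1-a)h_0+ah_1$.
\end{definition}

When the shadow account holds the level $a$, a price change moves $(x,\rho)$ in the direction $(a,1)$. The slope $h_a$ of $\Phi$ in this direction is the level that the real storage will hold. Formulas for $h_0$ and $h_1$ are given in Table~\ref{tab:der}.

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is well defined and continuously differentiable, with the following properties.
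\begin{enumerate}
\item[(a)] $\Phi(x,\rho)\ge x^+$, $\Phi(x,1)=B(x)$, and $0\le h_0\le h_1\le1$.
\item[(b)] For $a,b\in[0,1]$, the function $\rho\mapsto h_b(x+a\rho,\rho)$ is non-increasing. In particular, for $\rho,\rho'\in[0,1]$,
\begin{equation}\label{eq:tangent}
\Phi\big(x+a(\rho'-\rho),\rho'\big)\le\Phi(x,\rho)+h_a(x,\rho)(\rho'-\rho).
\end{equation}
\item[(c)] If $\alpha,\xi\in[0,1]$ and $G\ge(\xi-\alpha)^+$, then $\Phi(x+G,\xi)\le\Phi(x,\alpha)+G$.
\item[(d)] $\Phi(x,\rho)-x^+\to0$ uniformly in $\rho$ as $|x|\to\infty$. Moreover, $h_0(x,1)=0$ for all $x$, $\Phi(x,0)=0$ for $x\le-\frac13$, and $h_1(x,0)=1$ for $x\ge-\frac13$. At each point with $0<\rho<1$ there is an $a\in\{0,1\}$ such that, as $\delta\to0$,
\begin{equation}\label{eq:flat}
\Phi(x+a\delta,\rho+\delta)+\Phi(x-a\delta,\rho-\delta)-2\Phi(x,\rho)=o(\delta^2).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:Phi}.
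\end{proof}

Properties (a)--(c) show that the capital $\Phi$ is sufficient. Property (d) is used in Section~\ref{sec:lower} to show that it is necessary.

\subsection{Proposed Method}

Fix $K>0$. For each storage, whose index we again omit, the operator keeps two accounts per unit of capacity. They start at $c_0=K$ and $\hat c_0=K-R(K)$, and are updated by
\begin{equation}\label{eq:accounts}
c_n=c_{n-1}+\alpha_nE_{n-1}-\xi_nE_n+G_n,\qquad
\hat c_n=\hat c_{n-1}+\alpha_n\hat E_{n-1}-\xi_n\hat E_n+G_n .
\end{equation}
In interval $n$, the target is replaced by the price-dependent level
\begin{equation}\label{eq:rulelevel}
\Er_n=h_{\hat E_n}(x_n,\xi_n),\qquad\text{where }x_n=\hat c_{n-1}+\alpha_n\hat E_{n-1}+G_n .
\end{equation}

\begin{definition}[Reserve rule]
An outcome $(\y_n,\lambda_n,\xi_n)$ of interval $n$ obeys the \textit{reserve rule} if $(\y_n,\lambda_n)\in\Omega(E_{n-1},\xi_n)$ and, for every storage,
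\begin{equation}\label{eq:rule}
(E_n-\Er_n)(\rho-\xi_n)\ge0\quad\forall\rho\in[0,1].
\end{equation}
\end{definition}

Condition \eqref{eq:rule} says that $E_n=\Er_n$, except that the level may be lower if $\xi_n=1$ and higher if $\xi_n=0$. These exceptions keep the rule feasible when power limits bind or the market is thin. The rule restricts the dispatch and the prices together. It therefore also governs the choice among multiple dual solutions, which is the difficulty found in \cite{Frolke}.

Theorem~\ref{thm:main} shows by a fixed-point argument that such an outcome always exists. For intervals of one period, it is the result of an ordinary auction in which a demand curve is entered on behalf of each storage.

\begin{lemma}\label{lem:auction}
Let $H=1$. For each storage, the curve $q(\rho)=h_{\hat E_n}(\hat c_{n-1}+\rho\hat E_{n-1},\rho)$ is continuous and non-increasing. Define the concave function $v(E)=\min_{\xi\in[0,1]}\big(\xi E-\int_0^\xi q\big)$. Every dispatch that maximizes $W(\y)+\sum_s\Eb_sv_s(e_{s1})$ subject to \eqref{eq:balance} and \eqref{eq:bounds} is part of an outcome that obeys the reserve rule with $\xi_n=\alpha_n$.
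\end{lemma}
\begin{proof}
See Appendix~\ref{ap:auction}.
\end{proof}

\subsection{Illustrative Example II: The Reserve Rule}

We return to Example I with $K=\frac23$, so that $R(K)=\frac16$ and $\hat c_0=\frac12$. Table~\ref{tab:example} shows two bad rounds followed by two good rounds. In each interval we take $\xi_n$ equal to the price and $E_n=\Er_n$.

\begin{table}[ht]
\centering
\caption{Levels and account balances in Illustrative Example II}\label{tab:example}
\small
\begin{tabular}{l|rrrrrrrr}
$n$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
Price & 0.5 & 0 & 0.5 & 0 & 0.5 & 1 & 0.5 & 1\\
Target $\hat E_n$ & 1 & 0 & 1 & 0 & 1 & 0 & 1 & 0\\
Balance if targets are imposed & 0.17 & 0.17 & $-0.33$ & $-0.33$ & $-0.83$ & 0.17 & $-0.33$ & 0.67\\ \hline
$x_n$ & 0.5 & 0 & 0 & $-0.5$ & $-0.5$ & 0 & 0 & 0.5\\
Level $E_n$ & 0.88 & 0.33 & 0.67 & 0.67 & 0.40 & 0 & 0.67 & 0\\
Balance $c_n$ & 0.23 & 0.23 & 0.06 & 0.06 & 0.19 & 0.60 & 0.26 & 0.93
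\end{tabular}
\end{table}

As the targets lose money, the rule holds less energy at the price $\frac12$. It also keeps some energy at the price $0$, against the target, because the price cannot fall further. If good rounds continue, $x$ grows by $\frac12$ per round and the storage charges to $1-\frac13\ee^{-2x}$. The shortfalls from the target then have a finite sum.

\subsection{Cost Recovery and Social Welfare}

\begin{theorem}\label{thm:main}
Consider the market of Section~\ref{sec:model} with any $K>0$, any sequence of bids in $[0,1]$ and any targets. In each interval there is an outcome that obeys the reserve rule. Every sequence of such outcomes has the following properties, for every $N$.
\begin{enumerate}
\item[(a)] It has $K$-cost recovery, and the dispatch maximizes the surplus of every load and generator at the market prices.
\item[(b)] The total profit of storage $s$ is at most $R(K)\Eb_s$ below the profit, at the same prices, of any schedule that meets its targets.
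\item[(c)] For every sequence of dispatches $\hat\y_1,\dots,\hat\y_N$ that meets the targets,
\[
\sum_{n=1}^NW(\y_n)\ge\sum_{n=1}^NW(\hat\y_n)-R(K)\sum_s\Eb_s .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove existence. Let $(\y,\lambda,\xi)$ range over the box given by \eqref{eq:bounds} and by $\lambda_{it},\xi_s\in[0,1]$. The vector $\Er_n$ is a continuous function of $(\lambda,\xi)$, and $E_n$ is a part of $\y$. Consider the correspondence
\begin{equation}\label{eq:kakutani}
(\y,\lambda,\xi)\mapsto\Omega(E_{n-1},\xi)\times\big\{\operatorname{proj}(\xi+\Er_n-E_n)\big\},
\end{equation}
where $\operatorname{proj}$ projects each coordinate onto $[0,1]$. By Lemma~\ref{lem:dual}, it has non-empty convex values and a closed graph. Kakutani's theorem gives a fixed point. The equation $\xi=\operatorname{proj}(\xi+\Er_n-E_n)$ is equivalent to \eqref{eq:rule}.

Next, we fix a storage and prove by induction on $n$ that
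\begin{equation}\label{eq:invariant}
c_n+\rho E_n\ge\Phi(\hat c_n+\rho\hat E_n,\rho)\quad\forall\rho\in[0,1].
\end{equation}
For $n=0$ we have $c_0=B(\hat c_0)=\Phi(\hat c_0,1)$ and $\hat E_0=E_0$. Since $\partial_\rho\Phi=h_0\ge0$ and $\partial_x\Phi=h_1-h_0\le1$,
\[
c_0+\rho E_0\ge\Phi(\hat c_0,\rho)+\rho E_0\ge\Phi(\hat c_0+\rho\hat E_0,\rho).
\]
Assume \eqref{eq:invariant} for $n-1$. Evaluate it at $\rho=\alpha_n$, add $G_n$, and apply Lemma~\ref{lem:Phi}(c). This gives
\[
c_n+\xi_nE_n=c_{n-1}+\alpha_nE_{n-1}+G_n\ge\Phi(x_n-G_n,\alpha_n)+G_n\ge\Phi(x_n,\xi_n).
\]
For any $\rho\in[0,1]$, we now use \eqref{eq:rule} and then \eqref{eq:tangent} with $a=\hat E_n$:
\begin{align*}
c_n+\rho E_n&\ge\Phi(x_n,\xi_n)+E_n(\rho-\xi_n)\\
&\ge\Phi(x_n,\xi_n)+h_{\hat E_n}(x_n,\xi_n)(\rho-\xi_n)\ge\Phi\big(x_n+\hat E_n(\rho-\xi_n),\rho\big).
\end{align*}
As $x_n=\hat c_n+\xi_n\hat E_n$, this is \eqref{eq:invariant}. Taking $\rho=0$ and using $\Phi\ge x^+$, we conclude that
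\begin{equation}\label{eq:key}
c_n\ge0\qquad\text{and}\qquad c_n-c_0\ge\hat c_n-\hat c_0-R(K).
\end{equation}

By Lemma~\ref{lem:dual}, the cumulative profit of the reservoir is $\Eb(c_n-c_0)$, which is at least $-K\Eb$. Each load, generator and arc obtains its largest surplus, which is non-negative. This proves (a).

By \eqref{eq:profit} and \eqref{eq:accounts}, a reservoir that meets the targets earns at most $\Eb(\hat c_N-\hat c_0)$ at the market prices. The arcs of the storage cannot earn more than they already do. Hence (b) follows from \eqref{eq:key}.

Finally, apply \eqref{eq:welfare} at the prices $\lambda_n$, as an inequality for $\hat\y_n$ and as an equality for $\y_n$. The terms $\Gamma(\lambda_n)$ cancel, so that
\[
\sum_{n=1}^N\big(W(\hat\y_n)-W(\y_n)\big)\le\sum_s\Eb_s\big((\hat c_{sN}-\hat c_{s0})-(c_{sN}-c_{s0})\big)\le R(K)\sum_s\Eb_s.\qedhere
\]
\end{proof}

The storage need not be small, and the prices under the rule may be far from those that the targets would have produced. The operator does not need to know $N$. If the targets are those of an optimal stochastic policy, the expected welfare is at least $W^*-R(K)\sum_s\Eb_s$.

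\subsection{Dispatch-Following Incentives}

Market efficiency in the sense of \cite{Frolke} also requires that the storage has no reason to deviate. Theorem~\ref{thm:main}(b) covers only deviations to the targets. To cover all non-anticipative deviations, we choose targets that are a best response to the prices which they themselves induce.

\begin{theorem}\label{thm:tree}
For every $K>0$ and every finite scenario tree with bids in $[0,1]$, there are non-anticipative targets and outcomes that obey the reserve rule and have the following properties.
\begin{enumerate}
\item[(a)] In every scenario there is $K$-cost recovery, and no load or generator gains by deviating.
\item[(b)] The expected lost opportunity cost of storage $s$ is at most $R(K)\Eb_s$.
\item[(c)] The expected total welfare is at least $W^*-R(K)\sum_s\Eb_s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Attach variables $(\y_\nu,\lambda_\nu,\xi_\nu,\hat E_\nu)$ to each vertex $\nu$, ranging over the same boxes as before. The initial levels at $\nu$ are the final levels of its parent, or $E_0$ at the root. By \eqref{eq:accounts} and \eqref{eq:rulelevel}, $\Er_\nu$ is a continuous function of the variables on the path from the root to $\nu$. For each storage, let $\bar\alpha_\nu$ be the conditional expectation of $\alpha$ over the children of $\nu$, with $\bar\alpha_\nu=0$ at a leaf.

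At all vertices simultaneously, update $(\y_\nu,\lambda_\nu,\xi_\nu)$ by \eqref{eq:kakutani}, and replace the target of each storage by the set
\begin{equation}\label{eq:best}
\operatorname*{arg\,max}_{a\in[0,1]}\ a(\bar\alpha_\nu-\xi_\nu).
\end{equation}
This correspondence has non-empty convex values. Its graph is closed, because $\Omega$ has a closed graph jointly in $\Ei$ and $\xi$. By Kakutani's theorem it has a fixed point. There the reserve rule holds along every scenario, so (a) follows from Theorem~\ref{thm:main}.

Consider any non-anticipative trajectory of a reservoir, with levels $a_n$ at the ends of the intervals and $a_0=E_0$. Put $\alpha_{N+1}=0$. By \eqref{eq:profit}, its profit per unit of capacity is at most
\[
\sum_{n=1}^N(\alpha_na_{n-1}-\xi_na_n+G_n)=\alpha_1E_0+\sum_{n=1}^NG_n+\sum_{n=1}^Na_n(\alpha_{n+1}-\xi_n).
\]
By \eqref{eq:best}, the expectation of this expression is largest for $a_n=\hat E_n$, and it then equals $\Ex[\hat c_N-\hat c_0]$. By \eqref{eq:key}, this exceeds the actual expected profit $\Ex[c_N-c_0]$ by at most $R(K)$. The arcs of the storage already obtain their largest surplus, which proves (b).

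For (c), apply \eqref{eq:welfare} to an optimal non-anticipative dispatch at the prices of the fixed point, and bound its reservoir profits as above:
\[
W^*\le\Ex\sum_n\Gamma(\lambda_n)+\sum_s\Eb_s\big(\Ex[c_{sN}-c_{s0}]+R(K)\big)=\Ex\sum_nW(\y_n)+R(K)\sum_s\Eb_s.\qedhere
\]
\end{proof}

\section{Optimality of the Trade-Off}\label{sec:lower}

We now show that no market design has a better worst-case guarantee. The main step is a probabilistic description of $\Phi$.

\begin{definition}[Price tree]
A \textit{price tree} from $(x,\rho)$ is a finite rooted tree with $N\ge1$ stages and positive transition probabilities, together with non-anticipative prices $\rho_n\in[0,1]$ and levels $a_n\in\{0,1\}$, where $\rho_1=\rho$. Put $x_1=x$ and $x_{n+1}=x_n+a_n(\rho_{n+1}-\rho_n)$. Let $m_n$ be the conditional expectation of $\rho_{n+1}-\rho_n$ at stage $n$. The \textit{value} of the tree is
\[
\Ex\Big[x_N^+-\sum_{n<N}m_n^+\Big].
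\]
\end{definition}

\begin{lemma}\label{lem:value}
The supremum of the values of all price trees from $(x,\rho)$ equals $\Phi(x,\rho)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:value}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge0$ and $0\le r<R(K)$. There is a finite scenario tree with bids in $[0,1]$, one node, one generator, one load, $H=1$, and one initially empty lossless storage of capacity $1$, for which the following holds. If a non-anticipative dispatch has $K$-cost recovery in every scenario, under any payments among the participants and the operator, then its expected total welfare is less than $W^*-r$. This remains true if cost recovery is required only for the totals after the last interval.
\end{theorem}
\begin{proof}
Put $x_1=K-r$. Then $\Phi(x_1,1)=B(x_1)>K$. For $K>0$ this holds because $x_1>B^{-1}(K)$, and for $K=0$ because $B$ is positive. By Lemma~\ref{lem:value}, there is a price tree from $(x_1,1)$, with probability law $Q$, such that
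\begin{equation}\label{eq:gap}
\theta:=\Ex_Q\big[x_N^+\big]-\Ex_Q\sum_{n<N}m_n^+-K>0 .
\end{equation}
We build the market on this tree, and choose its probabilities at the end of the proof. At each vertex, the generator and the load have size $1$ and both bid $\rho_n$. Every sequence of levels $E_n\in[0,1]$ is then feasible. Its total welfare is
\[
W=-\sum_{n=1}^N\rho_n(E_n-E_{n-1})=\sum_{n<N}E_n(\rho_{n+1}-\rho_n)-\rho_NE_N .
\]
In particular $|W|\le N$, and every non-anticipative dispatch satisfies $\Ex_QW\le\Ex_Q\sum_{n<N}m_n^+$. The dispatch with $E_n=a_n$ for $n<N$ and $E_N=0$ has welfare $\hat W=x_N-K+r$.

Take any dispatch as in the statement. Payments cancel when the final surpluses of all parties are added, so $K+W\ge0$ in every scenario. Let $Z$ be the indicator of the event $x_N>0$. By \eqref{eq:gap},
\[
\Ex_Q[Z(K+W)]\le\Ex_Q[K+W]\le K+\Ex_Q\sum_{n<N}m_n^+=\Ex_Q[Zx_N]-\theta .
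\]
Equivalently, $\Ex_Q[Z(\hat W-W-r)]\ge\theta$.

Now let the true law $P$ have density proportional to $Z+\varepsilon$ with respect to $Q$, where $0<\varepsilon<\theta/(2N+r)$. It gives every scenario positive probability and does not depend on the dispatch. Then
\[
\Ex_P[\hat W-W-r]\ge\frac{\theta-\varepsilon(2N+r)}{\Ex_Q[Z+\varepsilon]}>0 .
\]
Since $W^*\ge\Ex_P\hat W$, the theorem follows.
\end{proof}

Theorems~\ref{thm:tree} and~\ref{thm:lower} together show that the worst-case expected welfare cost of $K$-cost recovery is exactly $R(K)$ per unit of storage capacity. The lower bound allows the operator to know the distribution, to use discriminatory prices, and to make transfers in hindsight. None of these improves on the reserve rule in the worst case.

The bound in Theorem~\ref{thm:tree}(b) is optimal as well. If uniform non-anticipative prices support the dispatch of the generator and the load, then \eqref{eq:welfare} shows that the expected lost opportunity cost of the storage is at least the expected welfare loss.

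\section{Discussion \& Conclusion}\label{sec:conclusion}

We have determined the worst-case trade-off between cost recovery and efficiency for non-merchant storage under imperfect foresight and bounded bids. Without a reserve fund, protection in every scenario can cost an unbounded amount of welfare. With any positive fund, the total cost is bounded independently of the number of clearings, and it falls exponentially in the size of the fund. The optimal bound is attained by a change to the end-of-horizon condition alone.

The fund need not come from outside the market. Clearing with $\xi=0$ gives the reservoir a profit of $\alpha\Ei+G\ge0$ per unit of capacity in each interval, in line with \cite{Frolke}. The operator can clear in this way until each storage has earned a positive amount, if that occurs, and use these earnings as the fund. The guarantees then apply from that interval onward.

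Three points matter for the interpretation. First, $R(K)$ measures the cost of cost recovery and not the cost of forecast errors, since the benchmark is the given targets or the best non-anticipative dispatch. Second, cost recovery is cumulative. A storage may lose money in one interval or over one cycle, so our guarantee differs from those studied in \cite{Prat,Yu}. Third, the incentive bound holds in expectation, against non-anticipative deviations at given prices. It does not conflict with the impossibility result of \cite{Guo}, which concerns deviations in hindsight.

We have not treated negative bids, self-discharge, discounting, ramping constraints, Kirchhoff's voltage law, non-convex bids or strategic bidding. We have also given a convex formulation only for Theorem~\ref{thm:main} with intervals of one period. Longer intervals can be split into single periods if a target is supplied for each period. An efficient way to clear them jointly, and to compute the targets of Theorem~\ref{thm:tree}, remains to be found.

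\appendix

\section{Nomenclature and Notations}\label{ap:nom}

\begin{center}
\begin{tabular}{ll}
\toprule
$n$, $t$ & Market interval, and time period within an interval\\
$i$, $k$, $l$, $g$, $s$ & Node, arc, load, generator, storage\\
$\Eb_s$, $e_{st}$ & Storage capacity, and level as a fraction of capacity\\
$E_n$, $\hat E_n$, $\Er_n$ & Actual, target and prescribed final level\\
$\lambda$, $\rho$ & Nodal prices, and the price at a reservoir\\
$\alpha$, $\xi$ & First reservoir price of an interval, and end-of-horizon value\\
$G$ & Sum of the reservoir price increases in an interval\\
$c_n$, $\hat c_n$ & Real and shadow account, per unit of capacity\\
$K$, $R(K)$ & Reserve fund and welfare bound, per unit of capacity\\
$\Phi$, $h_a$ & Capital requirement, and its slope in the direction $(a,1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{ap:dual}

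\begin{proof}
Problem \eqref{prob:M} is a feasible and bounded linear program. Hence it and \eqref{prob:dual} have optimal solutions with equal values. We show in two steps that projecting the prices onto $[0,1]$ does not increase the dual objective. Neither step changes $\rho_{H+1}=\xi$.

First replace each price by $\min\{\lambda_{it},1\}$. The load terms are unchanged, because $U_{lt}\le1$. The generator terms and the terms $\alpha\Ei$ do not increase. An arc term becomes zero if $\lambda_{o(k),t}\ge1$, because $\eta_k\le1$, and it does not increase otherwise. The same argument with $\eta=1$ applies to each term of $G$.

Then replace each price by $\lambda_{it}^+$. The generator terms are unchanged, because $C_{gt}\ge0$, and the load terms do not increase. An arc term becomes zero if $\lambda_{j(k),t}\le0$, and it does not increase otherwise. For a reservoir, we use the identity
\[
(\rho_{t+1}-\rho_t)^+=(\rho_{t+1}^+-\rho_t^+)^++(\rho_t^--\rho_{t+1}^-)^+ .
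\]
It shows that $G$ decreases by $\sum_t(\rho_t^--\rho_{t+1}^-)^+\ge\alpha^--\xi^-=\alpha^-$. The term $\alpha\Ei$ increases by $\alpha^-\Ei\le\alpha^-$. Therefore an optimal dual solution with prices in $[0,1]$ exists.

The set $\Omega(\Ei,\xi)$ is the product of the primal optimal set and the set of such dual solutions. Both are convex and compact. The graph of $\Omega$ is described by primal feasibility, the price bounds, and equality of the two objectives. These are closed conditions on $(\Ei,\xi,\y,\lambda)$.

Finally, the duality gap is a sum of non-negative terms. These are the shortfall of each load, generator and arc from its largest surplus, and $\Eb_s$ times the slack in \eqref{eq:profit} for each reservoir. At an optimal pair, all of them vanish.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Phi}}\label{ap:Phi}

\begin{proof}
In the $(x,\rho)$ plane, region IV is the triangle with vertices $(-\frac13,0)$, $(0,0)$, $(0,\frac12)$. Region V is the triangle with vertices $(-\frac12,0)$, $(-\frac13,0)$, $(0,\frac12)$. The five regions cover the strip and have disjoint interiors. In IV we have $\sigma^3\ge2\rho$. In V we have $\tau^3-2\rho=2(2\rho-1-3x)\ge0$.

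Write $D_0=\partial_\rho$ and $D_1=\partial_x+\partial_\rho$, so that $h_0=D_0\Phi$ and $h_1=D_1\Phi$. We have
\[
D_0w=-1,\quad D_1w=0,\qquad D_0\sigma=0,\quad D_1\sigma=\sigma^{-2},\qquad D_0\tau=2\tau^{-2},\quad D_1\tau=0 .
\]
Differentiating \eqref{eq:Phi} gives Table~\ref{tab:der}.

\begin{table}[ht]
\centering
\caption{Derivatives of $\Phi$ in the five regions}\label{tab:der}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|ccccc}
 & $h_0$ & $h_1$ & $D_0h_0$ & $D_1h_1$ & $D_0h_1=D_1h_0$\\ \hline
I & $\frac23(1-\rho)\ee^w$ & $\frac23\ee^w$ & $-\frac23(2-\rho)\ee^w$ & $0$ & $-\frac23\ee^w$\\
II & $\frac23(1-\rho)\ee^{-2w}$ & $1-\frac13\ee^{-2w}$ & $-\frac23(2\rho-1)\ee^{-2w}$ & $0$ & $-\frac23\ee^{-2w}$\\
III & $\frac13\ee^{-2x}$ & $1-\frac23\rho\ee^{-2x}$ & $0$ & $-\frac23(1-2\rho)\ee^{-2x}$ & $-\frac23\ee^{-2x}$\\
IV & $1-\frac23\sigma$ & $1-\frac{2\rho}{3\sigma^2}$ & $0$ & $-\frac{2(\sigma^3-2\rho)}{3\sigma^5}$ & $-\frac{2}{3\sigma^2}$\\
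V & $1-\frac13\tau-\frac{2\rho}{3\tau^2}$ & $1-\frac13\tau$ & $-\frac{4(\tau^3-2\rho)}{3\tau^5}$ & $0$ & $-\frac{2}{3\tau^2}$
\end{tabular}
\end{table}

On each interface, the two adjacent formulas give the following common values:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ll|ccc}
\text{Interface} & & \Phi & h_0 & h_1\\ \hline
\text{I--II, I--V} & w=0 & \frac23\rho & \frac23(1-\rho) & \frac23\\
\text{II--III} & \rho=\frac12 & x+\frac13\ee^{-2x} & \frac13\ee^{-2x} & 1-\frac13\ee^{-2x}\\
\text{III--IV} & x=0 & \frac16(1+2\rho) & \frac13 & 1-\frac23\rho\\
\text{IV--V} & 2\rho=\sigma^3=\tau^3 & \rho(1-\frac13\sigma) & 1-\frac23\sigma & 1-\frac13\sigma
\end{array}
\]
The denominators in Table~\ref{tab:der} vanish only at $(-\frac13,0)$. Since $\rho/\sigma^2\le\sigma/2$ in IV and $\rho/\tau^2\le\tau/2$ in V, both $h_0$ and $h_1$ tend to $1$ there. Hence $\Phi$ is well defined and continuously differentiable on the closed strip.

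(b) All second derivatives in Table~\ref{tab:der} are non-positive in their regions. A line with direction $(0,1)$ or $(1,1)$, other than $x=0$ and $w=0$, meets the interfaces in finitely many points. Thus $h_0$ and $h_1$ are non-increasing along it. By continuity, the same holds on the two exceptional lines. A step $(a\delta,\delta)$ with $\delta\ge0$ is a step $(a\delta,a\delta)$ followed by a step $(0,(1-a)\delta)$. Therefore $h_b=(1-b)h_0+bh_1$ is non-increasing in the direction $(a,1)$. For $b=a$, this says that $\Phi$ is concave in that direction, which gives \eqref{eq:tangent}.

(a) Formulas I and II give $\Phi(x,1)=B(x)$ and $h_0(x,1)=0$. Then $h_0\ge0$ by (b), and $h_1\le1$ is read from the table. In the five regions, $\partial_x\Phi=h_1-h_0$ equals
\[
\tfrac23\rho\ee^w,\qquad1-\tfrac13(3-2\rho)\ee^{-2w},\qquad1-\tfrac13(1+2\rho)\ee^{-2x},\qquad\frac{2(\sigma^3-\rho)}{3\sigma^2},\qquad\frac{2\rho}{3\tau^2},
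\]
and each is non-negative. So $\Phi$ is non-decreasing in $x$, and $\Phi-x$ is non-increasing in $x$. By I, $\Phi\to0$ as $x\to-\infty$. By II and III, $\Phi-x\to0$ as $x\to\infty$. Both limits are uniform in $\rho$. It follows that $\Phi\ge x^+$.

(c) Let $\gamma=(\xi-\alpha)^+$. Apply \eqref{eq:tangent} at $(x,\alpha)$, with $a=1$ if $\xi\ge\alpha$ and $a=0$ otherwise. As $0\le h_a\le1$, we get $\Phi(x+\gamma,\xi)\le\Phi(x,\alpha)+\gamma$. Since $\partial_x\Phi\le1$, we also have $\Phi(x+G,\xi)\le\Phi(x+\gamma,\xi)+G-\gamma$.

(d) The limit and the identity $h_0(x,1)=0$ were shown in (a). The point $(x,0)$ lies in I or V for $x\le-\frac13$, where $\Phi(x,0)=0$. It lies in III or IV for $x\ge-\frac13$, where $h_1(x,0)=1$.

It remains to prove \eqref{eq:flat}. At a point of I, or an interior point of II or V, the function $\Phi$ is locally affine in the direction $(1,1)$, and we take $a=1$. Every other point with $0<\rho<1$ has $w>0$ and lies in III or IV. There we take $a=0$. In III and IV, $\Phi$ is affine in $\rho$. If the point lies on the interface II--III or IV--V, then $D_0h_0$ is zero on one side and tends to zero on the other, by Table~\ref{tab:der}. As $h_0$ is continuous, \eqref{eq:flat} holds in all cases.
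\end{proof}

\subsection{Proof of Lemma~\ref{lem:auction}}\label{ap:auction}

\begin{proof}
The claims on $q$ follow from Lemma~\ref{lem:Phi}. The continuous function
\[
W(\y)+\sum_s\Eb_s\Big(\xi_se_{s1}-\int_0^{\xi_s}q_s\Big)
\]
is affine in $\y$ and convex in $\xi$, and both range over compact convex sets. By the minimax theorem, each maximizer $\y$ in the statement is part of a saddle point $(\y,\xi)$. Then $\y$ solves $\mathbf M(E_{n-1},\xi)$, and Lemma~\ref{lem:dual} provides $\lambda$ with $(\y,\lambda)\in\Omega(E_{n-1},\xi)$. Optimality of $\xi$ gives, for each storage,
\begin{equation}\label{eq:vi}
(E_n-q(\xi))(\rho-\xi)\ge0\quad\forall\rho\in[0,1].
\end{equation}
If $\alpha<\xi$, equality in \eqref{eq:profit} forces $E_n=1$. Then \eqref{eq:vi} at $\rho=\alpha$ gives $q(\xi)=1$, and so $q(\alpha)=1=E_n$ by monotonicity. If $\alpha>\xi$, we find in the same way that $q(\alpha)=0=E_n$. In all cases, \eqref{eq:vi} remains true when $\xi$ is replaced by $\alpha$. After this replacement $G=0$ and \eqref{eq:profit} is still an equality, so the duality gap is still zero. Moreover $\Er_n=q(\alpha)$, so that \eqref{eq:vi} is \eqref{eq:rule}.
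\end{proof}

\subsection{Proof of Lemma~\ref{lem:value}}\label{ap:value}

\begin{proof}
Let $\Psi(x,\rho)$ be the supremum. By \eqref{eq:tangent} and $0\le h_a\le1$, the conditional expectation of $\Phi(x_{n+1},\rho_{n+1})$ at stage $n$ is at most $\Phi(x_n,\rho_n)+m_n^+$. Together with $\Phi\ge x^+$, this gives $\Psi\le\Phi$. The tree with one stage gives $\Psi\ge x^+$. It is clear from the definition that $\Psi$ is non-decreasing and $1$-Lipschitz in $x$.

A price tree can be extended by stages with a constant price without changing its value. We can therefore attach nearly optimal trees, of any depths, to a new root. For $\delta>0$ and $a\in\{0,1\}$, whenever the prices involved lie in $[0,1]$, this gives
\begin{subequations}
\begin{align}
2\Psi(x,\rho)&\ge\Psi(x+a\delta,\rho+\delta)+\Psi(x-a\delta,\rho-\delta),\label{eq:P1}\\
\Psi(x,\rho)&\ge\Psi(x,\rho-\delta),\label{eq:P2}\\
\Psi(x,\rho)&\ge\Psi(x+\delta,\rho+\delta)-\delta .\label{eq:P3}
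\end{align}
\end{subequations}
In \eqref{eq:P1}, the root has two equally likely children and $a_1=a$. In \eqref{eq:P2} and \eqref{eq:P3}, it has one child, with $a_1=0$ and $a_1=1$, respectively. In particular,
\[
\Psi(x,\rho)\le\Psi(x,\rho+\delta)\le\Psi(x+\delta,\rho+\delta)\le\Psi(x,\rho)+\delta,
\]
so $\Psi$ is continuous.

To prove $\Psi\ge\Phi$, fix $L>0$ and $\varepsilon>0$. Put $\chi(x,\rho)=4x+\rho^2-3\rho$ and $\Phi_\varepsilon=\Phi+\varepsilon\chi$. Let $(x,\rho)$ maximize $\Phi_\varepsilon-\Psi$ on the rectangle $[-L,L]\times[0,1]$. For every $(x',\rho')$ in the rectangle,
\begin{equation}\label{eq:touch}
\Phi_\varepsilon(x',\rho')-\Phi_\varepsilon(x,\rho)\le\Psi(x',\rho')-\Psi(x,\rho).
\end{equation}
Suppose that $|x|<L$. Using Lemma~\ref{lem:Phi}(d) and a small $\delta>0$, we exclude three cases.
\begin{enumerate}
\item Let $0<\rho<1$, and take $a$ from \eqref{eq:flat}. The corresponding second difference of $\Phi_\varepsilon$ is $2\varepsilon\delta^2+o(\delta^2)>0$. By \eqref{eq:touch} and \eqref{eq:P1}, it is at most $0$.
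\item Let $\rho=1$. Since $h_0(x,1)=0$, we have $\Phi_\varepsilon(x,1-\delta)-\Phi_\varepsilon(x,1)=\varepsilon\delta+o(\delta)>0$. By \eqref{eq:touch} and \eqref{eq:P2}, this difference is at most $0$.
\item Let $\rho=0$ and $x\ge-\frac13$. Since $h_1(x,0)=1$, we have $\Phi_\varepsilon(x+\delta,\delta)-\Phi_\varepsilon(x,0)=(1+\varepsilon)\delta+o(\delta)>\delta$. By \eqref{eq:touch} and \eqref{eq:P3}, this difference is at most $\delta$.
\end{enumerate}
Thus either $|x|=L$, or $\rho=0$ and $x<-\frac13$. In the second case $\Phi(x,\rho)=0\le\Psi(x,\rho)$. Let $\kappa_L\ge0$ be the maximum of $\Phi-x^+$ on the two sides $|x|=L$. As $\Psi\ge x^+$, in both cases $\Phi-\Psi\le\kappa_L$ at the maximizer. Hence
\[
\Phi-\Psi\le\kappa_L+2\varepsilon\max_{[-L,L]\times[0,1]}|\chi|
\]
on the whole rectangle. Let $\varepsilon\to0$ and then $L\to\infty$. Since $\kappa_L\to0$ by Lemma~\ref{lem:Phi}(d), we obtain $\Phi\le\Psi$.
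\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Taylor} Taylor, J.A.: Financial storage rights. IEEE Transactions on Power Systems \textbf{30}(2), 997--1005 (2015)

\bibitem{Jiang} Jiang, Y., Sioshansi, R.: What duality theory tells us about giving market operators the authority to dispatch energy storage. The Energy Journal \textbf{44}(3) (2023)

\bibitem{Frolke} Fr\"olke, L., Prat, E., Pinson, P., Lusby, R.M., Kazempour, J.: On the efficiency of energy markets with non-merchant storage. arXiv:2210.05305 (2022)

\bibitem{Prat} Prat, E., Broge, J.B., Lusby, R.M.: Virtual linking bids for market clearing with non-merchant storage. arXiv:2309.14787 (2023)

\bibitem{Baldick} Baldick, R.: A state-of-charge based formulation for storage participation in electricity markets: Technical reference. arXiv:2606.14993 (2026)

\bibitem{Hua} Hua, B., Schiro, D.A., Zheng, T., Baldick, R., Litvinov, E.: Pricing in multi-interval real-time markets. IEEE Transactions on Power Systems \textbf{34}(4), 2696--2705 (2019)

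\bibitem{Guo} Guo, Y., Chen, C., Tong, L.: Pricing multi-interval dispatch under uncertainty part I: Dispatch-following incentives. IEEE Transactions on Power Systems \textbf{36}(5), 3865--3877 (2021)

\bibitem{Cho} Cho, J., Papavasiliou, A.: Pricing under uncertainty in multi-interval real-time markets. Operations Research \textbf{71}(6) (2023)

\bibitem{Norambuena} Norambuena-Guzman, V., Chen, C., Tong, L., Mount, T.D.: Eliminating make-whole uplifts with a minimum-cost uniform price adder. arXiv:2611.27757 (2026)

\bibitem{Yu} Yu, Y., Liu, J., Chen, C.: Minimizing bid cost recovery for energy storage with uniform pricing. arXiv:2609.21230 (2026)

\bibitem{Pritchard} Pritchard, G., Zakeri, G., Philpott, A.: A single-settlement, energy-only electric power market for unpredictable and intermittent participants. Operations Research \textbf{58}(4), 1210--1219 (2010)

\bibitem{Kazempour} Kazempour, J., Pinson, P., Hobbs, B.F.: A stochastic market design with revenue adequacy and cost recovery by scenario: Benefits and costs. IEEE Transactions on Power Systems \textbf{33}(4), 3531--3545 (2018)

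\bibitem{EvenDar} Even-Dar, E., Kearns, M., Mansour, Y., Wortman, J.: Regret to the best vs.\ regret to the average. Machine Learning \textbf{72}, 21--37 (2008)

\bibitem{Kapralov} Kapralov, M., Panigrahy, R.: Prediction strategies without loss. arXiv:1008.3672 (2010)

\bibitem{Shreve} Shreve, S.E., Ve\v{c}e\v{r}, J.: Options on a traded account: Vacation calls, vacation puts and passport options. Finance and Stochastics \textbf{4}, 255--274 (2000)

\bibitem{Burkholder} Burkholder, D.L.: Boundary value problems and sharp inequalities for martingale transforms. Annals of Probability \textbf{12}(3), 647--702 (1984)

\bibitem{Beiglbock} Beiglb\"ock, M., Nutz, M.: Martingale inequalities and deterministic counterparts. Electronic Journal of Probability \textbf{19} (2014)

\bibitem{Foster} Foster, D.J., Rakhlin, A., Sridharan, K.: Online learning: Sufficient statistics and the Burkholder method. In: Conference on Learning Theory (2018)

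\bibitem{Follmer} F\"ollmer, H., Kramkov, D.: Optional decompositions under constraints. Probability Theory and Related Fields \textbf{109}, 1--25 (1997)

\bibitem{Crandall} Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bulletin of the American Mathematical Society \textbf{27}(1), 1--67 (1992)

\bibitem{Pereira} Pereira, M.V.F., Pinto, L.M.V.G.: Multi-stage stochastic optimization applied to energy planning. Mathematical Programming \textbf{52}, 359--375 (1991)

\end{thebibliography}

\end{document}
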